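# From Temporal-Difference Learning to the Perceptron: Cross-Entropy and the Deadly Triad

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy learning with bootstrapping and function approximation, the combination known as the deadly triad. In this regime, value functions are often trained by *temporal-difference learning with the cross-entropy loss* (CE-TD), as in C51. Rowland et al. (2018) asked whether this update converges, and the existing theory with function approximation replaces it by other updates. We answer the question in three parts. First, the iterates need not converge, even on-policy, with two fixed features and vanishing step sizes. Second, CE-TD becomes a perceptron algorithm as the step size grows, and the perceptron argument survives bootstrapping. As a result, the *averaged prediction* solves the projected Bellman equation at the rate $1/\sqrt T$ for every sampling distribution and every constant step size, without a target network, regularizer, or projection of the weights. It estimates the value of the policy at the same rate whenever a fixed linear readout of the features represents the occupancy ratio, however the hidden layers are trained. Nothing is assumed about the value function. Third, no method based on the moments used by linear TD has this guarantee. We also derive a method for control.

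## 1 Introduction

We consider policy evaluation on a measurable space $\mathcal X$ of states or state–action pairs. Given $x$, the environment and the target policy generate a reward $r\in[0,1]$ and a successor $x'$. Repeating this gives a trajectory $x^{(0)},r^{(0)},x^{(1)},\dots$ For a discount $\beta\in(0,1)$, the normalized value is
$$v(x):=(1-\beta)\,\mathbb E\Big[\sum_{k\ge0}\beta^kr^{(k)}\,\Big|\,x^{(0)}=x\Big].$$
For an initial distribution $\rho$, the task is to
$$\text{estimate } J(\rho):=\mathbb E_{x\sim\rho}[v(x)].\tag{1}$$

**Assumption 1.1.** The data $(x_t,r_t,x_t')$, $t\ge0$, are i.i.d. The input $x_t$ has an arbitrary unknown law $\mu$, and $(r_t,x'_t)$ is a transition from $x_t$.

With state–action pairs, the learner draws the action in $x_t'$ from the target policy. The data are *on-policy* if $\mu$ is stationary for the transitions. Define the occupancy measure
$$d_\rho:=(1-\beta)\sum_{k\ge0}\beta^k\,\mathrm{Law}(x^{(k)}),\qquad x^{(0)}\sim\rho.$$
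We call $\rho$ *covered* if $d_\rho$ has a density $w_\rho$ with respect to $\mu$. This density is the *occupancy ratio*.

### 1.1 Temporal-Difference Learning with Cross-Entropy

Fix atoms $0=z_1<\dots<z_K=1$, and let $z$ be their vector. Let $Q_r$ be the $K\times K$ matrix whose $j$th column splits a unit mass between the two atoms adjacent to $(1-\beta)r+\beta z_j$, preserving the mean. For every probability vector $p$,
$$z^\top Q_rp=(1-\beta)r+\beta z^\top p.\tag{2}$$
The categorical Bellman operator is the linear map $(\mathcal Tp)(x):=\mathbb E[Q_rp(x')\mid x]$. If $f$ is $1$-Lipschitz on the atoms, then $Q_r^\top f$ is $\beta$-Lipschitz. Hence $\mathcal T$ is a $\beta$-contraction in the supremum over $x$ of the Wasserstein distance $W_1$. Its fixed point $p_*$ satisfies $z^\top p_*=v$.

The learner predicts $p_t(x):=\operatorname{softmax}(\Theta_t\phi_t(x))$ and $v_t(x):=z^\top p_t(x)$. Here $\phi_t(x)$ is the last hidden layer of a network. The learner builds a label from its own prediction and takes a gradient step on $L_t:=-\sum_ky_{t,k}\log p_{t,k}(x_t)$, holding the label fixed:
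$$y_t=Q_{r_t}p_t(x_t'),\qquad \Theta_{t+1}=\Theta_t+\gamma\,\big(y_t-p_t(x_t)\big)\phi_t(x_t)^\top,\qquad\Theta_0=0.\tag{CE-TD}$$
This is the evaluation update of C51 (Bellemare et al., 2017) without a target network. For $K=2$, it is logistic regression with bootstrapped labels.

**Assumption 1.2.** The map $\phi_t$ is chosen before the $t$th sample is drawn, and $\|\phi_t(x)\|\le R$ for all $x$.

The features lie in a separable Hilbert space, and matrices carry the Frobenius norm. The assumption permits fixed features and kernels. It also permits any network with a bounded last hidden layer, with the hidden layers trained by any rule.

> **What does CE-TD compute when bootstrapping, off-policy data, and function approximation are all present?**

### 1.2 Previous Work

**The deadly triad.** Linear TD with the squared loss converges on-policy (Tsitsiklis and Van Roy, 1997). Off-policy it can diverge, even if the features represent every function (Baird, 1995; Sutton and Barto, 2018, Ch. 11). Known remedies restrict the approximator (Gordon, 1995) or the behavior policy (Meyn, 2024). Others add a second weight vector (Sutton et al., 2009), emphatic weights (Sutton et al., 2016), or a target network with regularization (Zhang et al., 2021). Guarantees for networks use projection near the initialization (Cai et al., 2019), normalization with regularization (Gallici et al., 2025), or a stability condition on regularized mean-field dynamics (Settai et al., 2026).

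**The cross-entropy update.** Cross-entropy performs well in deep reinforcement learning (Farebrother et al., 2024). Rowland et al. (2018) prove convergence of a tabular mixture update and explicitly leave the cross-entropy update open. Kastner et al. (2025) prove convergence after preconditioning. Thakoor et al. (2022) treat a related synchronous tabular update for visitation distributions. With linear features, Bellemare et al. (2019) and Peng et al. (2025) remove the softmax and use a quadratic loss. We know of no off-policy guarantee for CE-TD itself with function approximation.

**Occupancy ratios.** Minimax estimators based on $w_\rho$ require a second function class, for instance one containing the value function (Liu et al., 2018; Uehara et al., 2020). Van der Laan and Kallus (2026) show that realizability of the ratio can suffice for a fitted iteration that estimates the ratio. In contrast, coverage and realizability of values do not suffice for sample-efficient offline learning (Foster et al., 2022). CE-TD never estimates a ratio.

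**Perceptrons.** Our starting point is Tyurin (2024). That work shows that logistic regression with large steps is a perceptron algorithm, which can solve its task while the loss is large. Our potential is that of Novikoff (1962). Slow growth of such a potential is used to match moments in herding (Welling, 2009; Gelfand et al., 2010), defensive forecasting (Vovk et al., 2005), and gradient equilibrium (Angelopoulos et al., 2025). We apply this principle to bootstrapped labels.

## 2 Contributions

**1)** We show that CE-TD reduces to a perceptron algorithm as $\gamma\to\infty$. The perceptron inequality holds for all labels, so it gives stability for every step size, including with the greedy labels of Q-learning (Section 3).

**2)** Because $\mathcal T$ is linear, stability implies accuracy of the averaged prediction. We obtain a $1/\sqrt T$ bound for (1), plus the error of approximating $w_\rho$. The bound involves no feature dimension, covariance eigenvalue, or Bellman completeness condition. With universal features, CE-TD is consistent for every covered $\rho$ (Section 4).

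**3)** The iterates themselves can fail to converge almost surely on a three-state on-policy problem. Thus the theorem of Tsitsiklis and Van Roy does not extend to CE-TD (Section 5).

**4)** We give two problems that linear TD methods cannot distinguish, although CE-TD solves both (Section 6). Finally, we extend the guarantee to control (Section 7).

## 3 Reduction to a Perceptron Algorithm

Let $\operatorname{hardmax}(\ell)$ be the uniform distribution on the maximal coordinates of $\ell$. Starting from $\hat\Theta_0=0$, define
$$\hat p_t(x)=\operatorname{hardmax}(\hat\Theta_t\phi_t(x)),\qquad
\hat\Theta_{t+1}=\hat\Theta_t+\big(Q_{r_t}\hat p_t(x'_t)-\hat p_t(x_t)\big)\phi_t(x_t)^\top.\tag{TD Perceptron}$$
This is a multiclass perceptron whose label comes from its prediction at the successor.

**Theorem 3.1.** *Fix the data and the features. For every $t$, there is $c>0$ such that $\|\Theta_t-\gamma\hat\Theta_t\|=O(e^{-c\gamma})$ as $\gamma\to\infty$.*

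*Proof.* The claim holds at $t=0$. For any fixed $\ell$, with or without ties, $\operatorname{softmax}(\gamma\ell)-\operatorname{hardmax}(\ell)$ is exponentially small in $\gamma$. Softmax is Lipschitz, so the claim at time $t$ makes $p_t-\hat p_t$ exponentially small at $x_t$ and $x_t'$. Multiplying by $\gamma$ preserves this with a smaller exponent. Subtracting the two updates gives the claim at time $t+1$. ∎

A perceptron update never has a positive inner product with the current weights, whatever the label. For finite $\gamma$, this remains true up to an entropy term.

**Theorem 3.2.** *For any inputs, any features of norm at most $R$, and any probability vectors $y_t$ used as labels,*
$$\|\Theta_T\|^2+2\gamma\sum_{t<T}L_t\le2\gamma T(\log K+\gamma R^2).\tag{3}$$
*The TD Perceptron satisfies $\|\hat\Theta_T\|^2\le2R^2T$.*

*Proof.* Put $\ell=\Theta_t\phi_t(x_t)$ and $p=p_t(x_t)$. The vector $\ell-\log p$ is constant, and the entries of $y_t-p$ sum to zero. Therefore
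$$\langle\ell,y_t-p\rangle=-L_t-\sum_kp_k\log p_k\le\log K-L_t.$$
Since $\|y_t-p\|^2\le2$, expanding the square gives
$$\|\Theta_{t+1}\|^2\le\|\Theta_t\|^2+2\gamma(\log K-L_t)+2\gamma^2R^2.\tag{4}$$
Summing proves (3). For the TD Perceptron, use $\langle\ell,y-\operatorname{hardmax}(\ell)\rangle\le0$ in the same expansion. ∎

The exponential divergence of Baird's example is therefore impossible. Some growth is unavoidable when an atom never receives mass. If all atoms receive mass, the weights are bounded in a strong probabilistic sense.

**Theorem 3.3** (Proof in Appendix A). *Let the features be fixed and finite-dimensional, and let $x_t\sim\mu$ be independent of the past. Use any labels whose entries are at least some $\kappa>0$. Then for every $\gamma>0$ there is $\lambda>0$ with $\sup_t\mathbb E e^{\lambda\|\Theta_t\|}<\infty$.*

For $K=2$, the label condition holds once the rewards are rescaled into $[1/4,3/4]$, however the next action is selected. Hence linear Q-learning with the logistic loss is stable for every $\mu$ and every step size.

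## 4 The Averaged Prediction Solves the Task with Every Step Size

In this section, $\gamma=\infty$ denotes the TD Perceptron, and $\Theta_t/\gamma$ is then read as $\hat\Theta_t$. Define
$$\bar p_T:=\frac1T\sum_{t<T}p_t,\qquad \bar v_T:=z^\top\bar p_T,\qquad
\Delta_T:=\frac1T\sum_{t<T}\mathbb E_{\mu}\big[(\mathcal Tp_t-p_t)\phi_t^\top\big].$$
Here $\mathbb E_\mu$ integrates over a fresh input. We average predictions, not weights, so $\bar p_T$ generally lies outside the model class. For a single starting point, the estimate of (1) is a running mean of one number.

With fixed features, $\Delta_T=\mathbb E_\mu[(\mathcal T\bar p_T-\bar p_T)\phi^\top]$ is the residual of the projected Bellman equation. For $w\in L^1(\mu)$, let
$$\mathcal E(w):=\inf_u\Big\{\frac{\sqrt K}{2}\|u\|\,\|\Delta_T\|+\frac1T\sum_{t<T}\mathbb E_\mu\big|w-\langle u,\phi_t\rangle\big|\Big\}.$$

**Theorem 4.1.** *Let Assumptions 1.1 and 1.2 hold, and let $\gamma\in(0,\infty]$. With probability at least $1-\delta$,*
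$$\|\Delta_T\|\le\varepsilon_T(\delta):=\frac{\sqrt{2R^2+2\log K/\gamma}+4R\sqrt{\log(2/\delta)}}{\sqrt T}.\tag{5}$$
*Moreover, on every run and for every covered $\rho$,*
$$\big|J(\rho)-\mathbb E_\rho[\bar v_T]\big|\le\frac{\mathcal E(w_\rho)}{1-\beta}.\tag{6}$$

*Proof.* Let $G_t=(y_t-p_t(x_t))\phi_t(x_t)^\top$. Theorem 3.2 gives
$$\Big\|\sum_{t<T}G_t\Big\|=\frac{\|\Theta_T\|}{\gamma}\le\sqrt{2T(R^2+\log K/\gamma)}.$$
Given the past, $G_t$ has mean $\mathbb E_\mu[(\mathcal Tp_t-p_t)\phi_t^\top]$. Hence $M_T:=\sum_{t<T}G_t-T\Delta_T$ is a martingale with increments of norm at most $2\sqrt2R$.

A Hilbert-space martingale started at zero, with increments bounded by $b$, satisfies $\mathbb P(\|M_T\|\ge s)\le2e^{-s^2/(2Tb^2)}$ (Pinelis, 1994, Theorem 3.5). This proves (5).

For (6), put $b_t:=z^\top(\mathcal Tp_t-p_t)$ and $\bar b:=\frac1T\sum_{t<T}b_t$. By (2),
$$b_t(x)=\mathbb E[(1-\beta)r+\beta v_t(x')\mid x]-v_t(x)\in[-1,1].$$
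The entries of $\mathcal Tp_t-p_t$ sum to zero. Thus, for every $u$ and $w$,
$$\mathbb E_\mu[w\bar b]=\big(z-\tfrac12\mathbf 1\big)^\top\Delta_Tu+\frac1T\sum_{t<T}\mathbb E_\mu\big[(w-\langle u,\phi_t\rangle)b_t\big].$$
Since $\|z-\frac12\mathbf 1\|\le\sqrt K/2$, we obtain
$$|\mathbb E_\mu[w\bar b]|\le\mathcal E(w)\qquad\text{for all }w\in L^1(\mu).\tag{7}$$
The definition of $d_\rho$ gives the standard identities
$$\mathbb E_{d_\rho}[r]=J(\rho),\qquad\mathbb E_{d_\rho}[f(x)-\beta f(x')]=(1-\beta)\mathbb E_\rho[f]\tag{8}$$
for bounded $f$. Taking $f=\bar v_T$ yields $\mathbb E_\mu[w_\rho\bar b]=(1-\beta)(J(\rho)-\mathbb E_\rho[\bar v_T])$. Now apply (7). ∎

The bound (5) improves as $\gamma$ grows. The method needs no knowledge of $u$ or its norm, and $u$ may be selected after training. The order $T^{-1/2}$ is optimal, since (1) includes estimating a Bernoulli mean. We do not claim optimality in the other parameters.

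**Deep networks.** Suppose that the last hidden layer contains a fixed block $\psi(x)$, such as a skip connection, and that $w_\rho=\langle u,\psi\rangle$. With probability at least $1-\delta$, the error is then at most
$$\frac{\sqrt K\,\|u\|\,\varepsilon_T(\delta)}{2(1-\beta)}.$$
This holds at any depth and width, however far the other features move.

**Two-layer networks.** At large width, the fixed block is unnecessary. Let $\|x\|\le1$ and $\phi(x)=m^{-1/2}(\tanh\langle\omega_j,x\rangle)_{j\le m}$, with i.i.d. initial $\omega_j$. Train both layers on $L_t$ with any fixed finite $\gamma$. Suppose that $w_\rho(x)=\mathbb E_\omega[a(\omega)\tanh\langle\omega,x\rangle]$ with $|a|\le B$, where $\omega$ has the initial law.

Take $u_j=a(\omega_j)/\sqrt m$ at initialization. Then $\|u\|\le B$, and a variance bound shows that the expected initial approximation error is at most $B/\sqrt m$. Step $t$ moves $\phi(x)$ by at most $\sqrt2\gamma\|\Theta_t\|/m$, so (3) bounds the total movement by $O(T^{3/2}/m)$. For $m\ge T^2$, the expected error in (6) is $O(B/((1-\beta)\sqrt T))$, with a constant depending on $\gamma$ and $K$.

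**Universal features.** With sufficiently rich features, the whole categorical return distribution is recovered.

**Corollary 4.2.** *In Theorem 4.1, let the features be fixed, and let the functions $\langle u,\phi\rangle$ be dense in $L^1(\mu)$. Almost surely, $\mathbb E_\rho[\bar p_T]\to\mathbb E_\rho[p_*]$ for every covered $\rho$.*

*If $\mathcal X$ is finite, $\mu$ has full support, and the vectors $\phi(x)$ are linearly independent, then $\max_xW_1(\bar p_T(x),p_*(x))=O(\|\Delta_T\|)$.*

*Proof.* Inequality (5) with $\delta=T^{-2}$ and the Borel–Cantelli lemma give $\Delta_T\to0$ almost surely. Let $e_T=\mathcal T\bar p_T-\bar p_T$. Then $\mathbb E_\mu[ge_T]\to0$ for every $g=\langle u,\phi\rangle$. The functions $e_T$ are uniformly bounded, so density extends this to all $g\in L^1(\mu)$.

For covered $\rho$, the law of each $x^{(k)}$ has a density with respect to $\mu$. Therefore
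$$\mathbb E_\rho[\mathcal T^ke_T]=\mathbb E\big[Q_{r^{(0)}}\cdots Q_{r^{(k-1)}}e_T(x^{(k)})\big]=\mathbb E_\mu[U_ke_T]$$
for an integrable matrix-valued function $U_k$ that does not depend on $T$. Each such term tends to zero. For every fixed $n$, it follows that
$$\mathbb E_\rho[\mathcal T^n\bar p_T-\bar p_T]=\sum_{k<n}\mathbb E_\rho[\mathcal T^ke_T]\to0.$$
Since $\mathcal T^n\bar p_T$ is within $\beta^n$ of $p_*$, the first claim follows.

For the second, choose $u_x$ with $\langle u_x,\phi(\cdot)\rangle=\mathbf 1\{\cdot=x\}/\mu(x)$. Then $e_T(x)=\Delta_Tu_x$. By contraction, the distance from $\bar p_T$ to $p_*$ is at most $(1-\beta)^{-1}$ times its distance to $\mathcal T\bar p_T$. ∎

The first claim covers the Gaussian kernel on $\mathbb R^d$. The second covers Baird's counterexample.

**A single trajectory.** With small steps, independence of the samples can be dropped. Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$ and $(r_k,x_k')_{k<t}$. Suppose that, given $\mathcal F_t$, the pair $(r_t,x_t')$ is a transition from $x_t$, and $x_{t+1}$ has law $P_b(x_t,\cdot)$ for a behavior kernel $P_b$. These two draws may be dependent.

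**Theorem 4.3** (Proof in Appendix B). *Let the features be fixed with norm at most $R$. Let $1\le m\le T$ satisfy $\sup_x\mathrm{TV}(P_b^m(x,\cdot),\mu)\le\zeta$. Then (6) holds, and*
$$\mathbb E\|\Delta_T\|\le4\sqrt{\frac{R^2+\log K/\gamma}{T}}+R\sqrt{\frac{6m}T}+3R\zeta+3\gamma R^3m.$$

Under uniform geometric mixing, $\gamma=T^{-1/3}$ gives the rate $\widetilde O(T^{-1/3})$.

## 5 The Iterates and the Loss Are Unreliable

One might expect the averages to work because the iterates converge, at least on-policy. This is false.

**Theorem 5.1.** *There is an on-policy problem with three states, $K=2$, and fixed features in $\mathbb R^2$, for which the following hold.*

1. *With steps $\gamma_t=\gamma_0(t+1)^{-\alpha}$, for any $\gamma_0>0$ and $\alpha\in(1/2,1]$, the predictions $v_t$ almost surely do not converge.*
2. *With any constant step $\gamma>0$, we have $\mathbb EL_t\ge c\gamma$ for all $t\ge1$, where $c>0$ is absolute.*
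3. *With any constant step, $|\bar v_T(2)-v(2)|\le\varepsilon_T(\delta)$ with probability at least $1-\delta$.*

*Proof.* Let $\sigma$ be the logistic function. Take the cycle $1\to2\to3\to1$, uniform $\mu$, and $\beta=1/2$. The rewards are Bernoulli with mean $q:=\sigma(-9)$, independently of the state. The features are
$$\phi(1)=(4,1),\qquad\phi(2)=(14,2),\qquad\phi(3)=(6,0).$$
Note that $\phi(2)=2\phi(1)+\phi(3)$. Let $\theta_t$ be the second row of $\Theta_t$ minus the first. Then $v_t(x)=\sigma(\langle\theta_t,\phi(x)\rangle)$ and
$$\theta_{t+1}=\theta_t+2\gamma_tg_t,\qquad g_t=\big(\tfrac12r_t+\tfrac12v_t(x'_t)-v_t(x_t)\big)\phi(x_t).$$
With indices taken cyclically, the conditional mean of $g_t$ is
$$h(v_t)=\frac13\sum_x(q-v_t(x))\big(\phi(x)-\tfrac12\phi(x-1)\big)
=\frac13\big[(v_t(3)-v_t(1))\,a+(q-v_t(2))\,b\big],$$
where $a=(1,1)$ and $b=(12,3/2)$.

*Part 1.* We first identify the only possible limit. Put $\Gamma_t=\sum_{k<t}\gamma_k$. The martingale $\sum_t\gamma_t(g_t-h(v_t))$ converges almost surely. If $v_t\to v_\infty\in[0,1]^3$, then $\theta_t/\Gamma_t\to2h(v_\infty)$. On the other hand, (4) gives $\|\theta_t\|^2=O(\Gamma_t)$. Thus $h(v_\infty)=0$, which means
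$$v_\infty(2)=q,\qquad v_\infty(1)=v_\infty(3).$$
The logits satisfy $2\ell_t(1)+\ell_t(3)=\ell_t(2)\to-9$. The common limit at states 1 and 3 therefore cannot be $0$ or $1$, and both of these logits tend to $-3$. Hence $\theta_t\to\theta_*:=(-1/2,-1)$.

The Jacobian of the mean update at $\theta_*$ is
$$\frac13\big[\sigma'(3)\,a\,(\phi(3)-\phi(1))^\top-\sigma'(9)\,b\,\phi(2)^\top\big].$$
Its determinant is $21\sigma'(3)\sigma'(9)>0$. Its trace is $(\sigma'(3)-171\sigma'(9))/3$, which is positive because $\sigma'(3)>0.045$ and $171\sigma'(9)<0.022$. Both eigenvalues therefore have positive real part.

We now use Pemantle (1990, Theorem 1). Consider a recursion $\theta_{t+1}=\theta_t+\eta_t(F(\theta_t)+\xi_t)$ with smooth $F$ and $\eta_t=\Theta(t^{-\alpha})$, $\alpha\in(1/2,1]$. Suppose that $\xi_t$ is a bounded martingale difference, and that the conditional mean of $\langle\xi_t,e\rangle_+$ is bounded below by a positive constant, uniformly over unit vectors $e$. Then convergence to a given linearly unstable zero of $F$ has probability zero.

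Here $\xi_t=g_t-h(v_t)$ is bounded. Because of the reward noise, its conditional covariance is at least $\frac14q(1-q)\mathbb E_\mu[\phi\phi^\top]\succ0$. A centered variable $Y$ with $|Y|\le C$ satisfies $\mathbb EY_+\ge\mathbb EY^2/(2C)$. The noise condition holds, and Part 1 follows.

*Part 2.* Given the past and $x_t$, both entries of the label have mean at least $q/2$. The features span $\mathbb R^2$, so
$$\mathbb E[L_t\mid\theta_t]\ge\frac q2\,\mathbb E_\mu|\langle\theta_t,\phi\rangle|\ge c'\|\theta_t\|.$$
The two possible rewards at time $t-1$ produce values of $\theta_t$ at distance $\gamma\|\phi(x_{t-1})\|\ge4\gamma$. Each has conditional probability at least $q$. Thus $\mathbb E\|\theta_t\|\ge2q\gamma$.

*Part 3.* Starting from state 2, the occupancy measure is $(1,4,2)/7$. Its ratio equals $\langle u,\phi\rangle$ with $u=(1,-1)/7$. By (6), the error is at most $\frac27\|\Delta_T\|$. Apply (5). ∎

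In this example, increasing $\gamma$ makes the loss arbitrarily large and improves the guarantee for (1). Tyurin (2024) observed this disagreement during the initial phase of separable classification. Here it persists for all time.

## 6 Linear TD Methods Cannot Match This Guarantee

Linear TD seeks a vector $\theta$ satisfying
$$(\Sigma-\beta C)\theta=(1-\beta)\mathbb E[r\phi(x)],\qquad
\Sigma:=\mathbb E[\phi(x)\phi(x)^\top],\quad C:=\mathbb E[\phi(x)\phi(x')^\top].\tag{9}$$
In the spirit of Perdomo et al. (2023), call an estimate *moment-based* if it is a function of $\beta$, $\Sigma$, $C$, $\mathbb E[r\phi(x)]$, and $\mathbb E_\rho[\phi]$. This includes the population versions of least-squares TD, linear fitted value iteration, gradient TD, and their ridge-regularized variants.

**Theorem 6.1.** *There are two five-state problems with the same features in $\mathbb R^2$ and $R=8$, each satisfying $w_\rho=\langle u,\phi\rangle$ with $\|u\|=3/4$. Equation (9) has no solution in either problem, and every moment-based estimate has error at least $3/14$ on one of them.*

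*Proof.* Let $\beta=1/2$, and let $\rho$ be the point mass at $s$. Both problems use the following data.

| State | $s$ | $a_1$ | $b_1$ | $a_2$ | $b_2$ |
|---|---|---|---|---|---|
| $42\mu$ | 8 | 16 | 1 | 16 | 1 |
| $\phi$ | $(4,4)$ | $(1,0)$ | $(8,0)$ | $(0,1)$ | $(0,8)$ |
| Reward | 0 | 1 | 1 | 0 | 0 |

In problem $i\in\{1,2\}$, the transitions are $s\to a_i\to b_i\to s$ and $a_j\to b_j\to b_j$, where $j\ne i$. The occupancy measure puts masses $4/7,2/7,1/7$ on $s,a_i,b_i$. Thus $w_\rho$ is $3/4$ times the $i$th feature. The value is $3/7$ in the first problem and $0$ in the second.

Direct summation gives, in both problems,
$$\Sigma=\frac1{42}\begin{pmatrix}208&128\\128&208\end{pmatrix},\qquad
C=\frac1{42}\begin{pmatrix}192&32\\32&192\end{pmatrix},\qquad
\mathbb E[r\phi]=\frac1{42}\begin{pmatrix}24\\0\end{pmatrix}.$$
A moment-based estimate therefore returns the same number twice. Finally, all entries of $\Sigma-C/2$ are equal, so its range does not contain $\mathbb E[r\phi]$. ∎

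By Theorem 4.1, CE-TD solves both problems at the rate $1/\sqrt T$, with the same features and any step size.

## 7 A New Method, Averaged CE Policy Iteration, Extends the Guarantee to Control

Greedy labels preserve stability, but maximization does not commute with averaging. We therefore improve the policy between runs, using the exponential weights scheme of Even-Dar et al. (2009) and Abbasi-Yadkori et al. (2019).

Let $x=(s,a)$, with $A\ge2$ actions and a fixed initial state law $\rho_0$. Write $J(\pi)$, $d^\pi$, and $w^\pi$ for the value, occupancy measure, and ratio of a policy $\pi$. Put $\eta=\sqrt{8\log A/N}$. For $n=1,\dots,N$:

1. Set $\pi_n(a\mid s)\propto\exp\big(\eta\sum_{j<n}q_j(s,a)\big)$.
2. Run CE-TD for $\pi_n$ on $T$ fresh samples, and set $q_n=\bar v_T$.

Return a uniformly chosen $\pi_n$. Let $\mathcal E_n$ denote $\mathcal E$ for run $n$.

**Theorem 7.1.** *Suppose that the ratios $w^{\pi_n}$ exist. For every step size and every policy $\pi$ whose ratio exists,*
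$$J(\pi)-\frac1N\sum_nJ(\pi_n)\le\frac1{1-\beta}\left[\sqrt{\frac{\log A}{2N}}+\frac1N\sum_n\big(\mathcal E_n(w^\pi)+\mathcal E_n(w^{\pi_n})\big)\right].$$

*Proof.* We use a standard decomposition, as in Xie et al. (2021). Write $q_n(s,\pi)=\sum_a\pi(a\mid s)q_n(s,a)$. The averaged residual of run $n$ is
$$\bar b_n(s,a)=\mathbb E[(1-\beta)r+\beta q_n(s',\pi_n)\mid s,a]-q_n(s,a).$$
Apply (8) for the policy $\pi$ with $f(s,a)=q_n(s,\pi_n)$. This gives
$$(1-\beta)\big(J(\pi)-\mathbb E_{\rho_0}[q_n(s,\pi_n)]\big)
=\mathbb E_{d^\pi}[\bar b_n]+\mathbb E_{d^\pi}[q_n(s,\pi)-q_n(s,\pi_n)].$$
Subtract the same identity with $\pi=\pi_n$. By (7), the two residual terms contribute at most $\mathcal E_n(w^\pi)+\mathcal E_n(w^{\pi_n})$.

The gains $q_n$ lie in $[0,1]$. At every $s$, exponential weights therefore satisfies
$$\sum_n\big(q_n(s,\pi)-q_n(s,\pi_n)\big)\le\sqrt{N\log A/2}$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Integrate over $d^\pi$ and divide by $N$. ∎

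Suppose that these ratios are represented by vectors of norm at most $B$. With probability at least $1-\delta$, the second term in the brackets is then at most $\sqrt K\,B\,\varepsilon_T(\delta/N)$. Such a $B$ exists in every finite problem with full-support $\mu$ and linearly independent feature vectors.

## 8 Conclusion

We have studied the cross-entropy TD update with function approximation and reached three conclusions.

**1.** Its iterates need not converge, even on-policy, and its loss need not reflect its accuracy.

**2.** It obeys the perceptron inequality. Consequently, its averaged prediction solves the projected Bellman equation off-policy, with every constant step size.

**3.** For policy evaluation, it suffices that the features represent the occupancy ratio. Moment-based linear methods can fail under the same condition.

## 9 Future Work

**Representation learning.** Theorem 4.1 allows the features to change, but it does not show that training moves them toward $w_\rho$. Auxiliary losses that do so would directly improve (6).

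**Control.** For greedy labels, we prove only stability. Under exact representation, Theorem 7.1 uses $\widetilde O(\epsilon^{-4})$ samples for accuracy $\epsilon$. We do not know whether a single-loop perceptron method attains $\widetilde O(\epsilon^{-2})$.

**Optimizers and dependent data.** Our proof needs plain gradient steps in the last layer, and Theorem 4.3 needs small steps. Adaptive optimizers and large steps along one trajectory remain to be understood.

## Appendix A: Proof of Theorem 3.3

Let $V$ be the space of matrices whose columns sum to zero and whose rows lie in the span of the support of $\phi(x)$, $x\sim\mu$. All iterates belong to $V$ almost surely. If $V=\{0\}$, there is nothing to prove.

Write $\operatorname{osc}(\ell)=\max_k\ell_k-\min_k\ell_k$. The function $\Theta\mapsto\mathbb E_\mu[\operatorname{osc}(\Theta\phi)]$ is a norm on $V$. Indeed, if it vanishes, then $\Theta\phi(x)$ is almost surely a constant vector with zero sum, and hence $\Theta=0$. Since $V$ is finite-dimensional, this norm is at least $c\|\Theta\|$ for some $c>0$.

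The label condition gives
$$L_t\ge\kappa\max_k\big(-\log p_{t,k}(x_t)\big)\ge\kappa\operatorname{osc}(\Theta_t\phi(x_t)).$$
Put $D_t=\|\Theta_{t+1}\|-\|\Theta_t\|$, so that $|D_t|\le b:=\sqrt2\gamma R$. For $\Theta_t\ne0$, we also have $D_t\le(\|\Theta_{t+1}\|^2-\|\Theta_t\|^2)/(2\|\Theta_t\|)$. By (4),
$$\mathbb E[D_t\mid\text{past}]\le-\gamma\kappa c+\frac{\gamma\log K+\gamma^2R^2}{\|\Theta_t\|}.$$
Let $a=\gamma\kappa c/2$. The right side is at most $-a$ once $\|\Theta_t\|$ exceeds a constant $C_0$.

Choose $\lambda=\min\{1/b,\,a/(2b^2)\}$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\mathbb Ee^{\lambda\|\Theta_{t+1}\|}\le(1-\lambda a/2)\,\mathbb Ee^{\lambda\|\Theta_t\|}+e^{\lambda(C_0+b)}.$$
Iterating proves the theorem. ∎

## Appendix B: Proof of Theorem 4.3

The proof of (6) did not use independence, so it remains to bound $\Delta_T$. For the analysis, continue the run for $m$ extra steps. Let $p_\Theta=\operatorname{softmax}(\Theta\phi)$ and define
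$$G_t(\Theta)=\big(Q_{r_t}p_\Theta(x_t')-p_\Theta(x_t)\big)\phi(x_t)^\top,\qquad
\bar G(\Theta)=\mathbb E_\mu[(\mathcal Tp_\Theta-p_\Theta)\phi^\top].$$
We have $\|G_t(\Theta)\|\le\sqrt2R$. Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, and $Q_r$ does not increase the $\ell_1$ norm. Hence $G_t$ is $2R^2$-Lipschitz.

Put $H_t=\mathbb E[G_{t+m}(\Theta_t)\mid\mathcal F_t]$. Then
$$\begin{aligned}
T\Delta_T={}&\sum_{t<T}\big(\bar G(\Theta_t)-H_t\big)+\sum_{t<T}\big(H_t-G_{t+m}(\Theta_t)\big)\\
&+\sum_{t<T}\big(G_{t+m}(\Theta_t)-G_{t+m}(\Theta_{t+m})\big)+\frac{\Theta_{T+m}-\Theta_m}{\gamma}.
\end{aligned}$$

By mixing, each term of the first sum has norm at most $2\sqrt2R\zeta$.

The $t$th term of the second sum is centered given $\mathcal F_t$, is $\mathcal F_{t+m+1}$-measurable, and has second moment at most $2R^2$. Terms more than $m$ apart are therefore orthogonal. The expected norm of this sum is at most $R\sqrt{2(2m+1)T}\le R\sqrt{6mT}$.

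Since $\|\Theta_{t+m}-\Theta_t\|\le\sqrt2\gamma Rm$, each term of the third sum has norm at most $2\sqrt2\gamma R^3m$.

Finally, Theorem 3.2 and $m\le T$ bound the last term by $4\sqrt{T(R^2+\log K/\gamma)}$. Adding the four bounds and dividing by $T$ completes the proof. ∎
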